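# COMPUTING THE VARIABLE BANDWIDTH KERNEL ESTIMATOR OF THE MODE: A TAIL CRITERION FOR NORMAL SCALE MIXTURE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The variable bandwidth kernel estimator of the mode maximizes a nonconcave function. We ask for which kernels the maximum can be reached, up to a factor $1-\varepsilon$, by a randomized algorithm whose time is polynomial in the input length and $1/\varepsilon$, with unrestricted dimension and one scalar bandwidth per observation. For every Hölder continuous, efficiently computable normal scale mixture kernel, we give a tail criterion that is sufficient for this. The criterion is also necessary under the almost-everywhere randomized exponential time hypothesis. It holds for the Student kernels and for a log-normal mixture that has finite moments in every dimension. For the logistic, sigmoid and Laplace kernels, no constant factor is attainable in polynomial time under the randomized gap hypothesis. The algorithm also maximizes the multivariate $t$ likelihood for location, with known scales, globally and in polynomial time.*

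***Keywords:*** *Kernel estimator, variable bandwidth, mode, global optimization, mean shift, exponential time hypothesis.*

## 1. Introduction

A mode of a density is a point at which the density is largest. Parzen (1962) estimated it by maximizing a kernel density estimator with a single bandwidth. Salha (2009) gave each observation its own bandwidth, following Abramson (1982), and studied the resulting estimator on the real line by asymptotic arguments and simulation.

Both estimators require a global maximizer. On the line, a grid search supplies one. In $\mathbb R^d$ the usual tool is the mean shift iteration, whose variable bandwidth form is due to Comaniciu, Ramesh and Meer (2001), and it may stop at a local maximum. Accuracy matters as well. Near a nondegenerate peak, a relative loss $\varepsilon$ in height permits a displacement of order $\sqrt\varepsilon$, so preserving a polynomial rate of convergence calls for a polynomially small $\varepsilon$.

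For fixed $\varepsilon$ and unrestricted dimension, Lee et al. (2021) obtained a quasi-polynomial algorithm for the normal kernel with one bandwidth. Luo, Musco and Widdershoven (2023) covered the logistic, sigmoid, Cauchy and other kernels in time $2^{\tilde O(\varepsilon^{-2}\log^3n)}$, apart from a polynomial term, and proved NP-hardness for the box kernel. They asked whether some natural kernel admits a polynomial algorithm, and whether commonly used kernels such as the logistic and sigmoid are hard. For the Cauchy kernel, the approximate centers of Shenmaier (2019) give polynomial time for each fixed $\varepsilon$, with an exponent that grows with $1/\varepsilon$.

This paper treats all normal scale mixture kernels that satisfy mild continuity and computability conditions. By Schoenberg (1938), normal scale mixtures are the radial kernels that are positive definite in every dimension. We attach to the kernel a tail index $k(m)$ and prove that

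$$k(m)=O\left(\frac{\log m}{\log\log m}\right) \tag{1}$$

gives a fully polynomial randomized algorithm, however unequal the bandwidths are. If (1) fails, then under the almost-everywhere randomized exponential time hypothesis there is no such algorithm, even for Parzen's estimator. Under that hypothesis, therefore, the kernel alone decides the question, and $n$ bandwidths are tractable exactly when one bandwidth is.

Section 2 defines the estimator and the index, and Section 3 lists the conditions. Section 4 contains the main results and their proofs. Section 5 applies them to particular kernels, and Section 6 concludes.

## 2. The estimator and the tail index of its kernel

Let $X_1,\dots,X_n\in\mathbb R^d$, let the kernel be $K(x)=\kappa(|x|^2)$, and put

$$f_n(x)=\sum_{i=1}^n a_i\,\kappa\left(\frac{|x-X_i|^2}{\sigma_i^2}\right),\qquad a_i,\sigma_i>0. \tag{2}$$

The estimator of the mode is a maximizer of $f_n$. Salha's rule is $\sigma_i=h\tilde f(X_i)^{-\alpha}$ and $a_i\propto\sigma_i^{-d}$, where $\tilde f$ is a pilot estimator. Parzen's estimator has equal weights and equal bandwidths.

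We take the $X_i$, $a_i$ and $\sigma_i$ to be arbitrary rational inputs of total binary length $N$. The kernel is fixed and need not be integrable. An **$\varepsilon$-mode** is a point $\hat x$ with $f_n(\hat x)\ge(1-\varepsilon)\max f_n$. The kernel is **tractable** if a randomized algorithm finds an $\varepsilon$-mode, with probability at least $2/3$, in time polynomial in $N$ and $1/\varepsilon$.

Write $w=-\kappa'$ for the mean shift weight, and define

$$\chi(t)=\frac{t|w'(t)|}{w(t)},\qquad k(m)=3+\sup\{\chi(t):\ 0<t\le2^m,\ t\,w(t)\ge1/m\}, \tag{3}$$

with $\sup\emptyset=0$. Thus $k(m)$ measures the steepest local power law decay of $w$ that is visible at precision $1/m$. Informally, the borderline in (1) is a tail like $\exp\{-\exp\sqrt{\log t}\}$.

## 3. Conditions

**Condition 1.**

(i) $\kappa(t)=\int e^{-bt}\,d\nu(b)$ for a probability measure $\nu$ on $(0,\infty)$.

(ii) $1-\kappa(t)=O(t^{\gamma_0})$ as $t\to0$, for some $\gamma_0>0$.

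(iii) $\kappa,\kappa',\kappa''$ can be evaluated at rational $t>0$ in time polynomial in the length of $t$ and the number of binary places required.

By (i), $w$ is decreasing and log-convex, and $tw(t)\le\min\{1/e,\,1-\kappa(t)\}$.

The algorithm applies to more general functions

$$\Phi(x)=\sum_{i=1}^n\varphi_i(|x-X_i|^2).$$

Put $c_i=-\varphi_i'$, and let $\Delta$ be the diameter of the sample.

**Condition 2.** For a given integer $k\ge2$ and every $i$:

(i) $c_i$ is the Laplace transform of a finite nonzero positive measure on $[0,\infty)$.

(ii) $s\,c_i(s)\le1$ and $s|c_i'(s)|\le k\,c_i(s)$ for $0<s\le4\Delta^2$.

(iii) $N$ bounds the input length, and $2^{-N}\le c_i\le2^N$ on $[0,4\Delta^2]$. Also, $\varphi_i,c_i,c_i'$ can be evaluated in time polynomial in $N$, the length of the argument and the number of binary places.

The following complexity hypotheses are used only for the lower bounds. See Impagliazzo and Paturi (2001), Dinur (2016), and Manurangsi and Raghavendra (2017). They concern randomized algorithms and 3-CNF formulas with $V$ variables.

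**Condition 3.**

(i) *Exponential time hypothesis.* For some $c>0$, no algorithm decides satisfiability in time $O(2^{cV})$.

(ii) *Almost-everywhere form.* For some $c>0$, no algorithm with that running time is correct on all formulas with $V$ variables for infinitely many $V$.

(iii) *Gap hypothesis.* There are $c,\gamma,\Lambda>0$ with the following property. Among formulas in which each variable occurs at most $\Lambda$ times, no algorithm with time $O(2^{cV})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma V$ clauses.

## 4. Main Results

The first subsection constructs the algorithm and shows that (1) is sufficient. The second proves the lower bounds.

### 4.1 Sufficiency

Assume Condition 2 and let $0<\varepsilon\le1/4$. Lemma 1 shows that a randomized mean shift step has a useful chance of approaching a global maximizer. Lemma 2 shows that only $O(k)$ directions then remain to be searched.

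Projection onto the convex hull of the sample does not decrease $\Phi$, so $\Phi$ has a global maximizer $\theta$ in the hull. Put

$$s_i=|\theta-X_i|^2,\qquad W=\sum_ic_i(s_i),\qquad \Gamma_i(s)=\int_{s_i}^s\{c_i(s_i)-c_i(y)\}\,dy\ge0.$$

Stationarity gives $\sum_ic_i(s_i)(X_i-\theta)=0$. Hence, for every $x$,

$$0\le\sum_i\Gamma_i(|x-X_i|^2)=W|x-\theta|^2+\Phi(x)-\Phi(\theta)\le W|x-\theta|^2. \tag{4}$$

Label the sample so that $X_1$ is nearest to $\theta$. If $Ws_1\le\varepsilon$, then (4) gives $\Phi(X_1)\ge\Phi(\theta)-\varepsilon$. Suppose therefore that $Ws_1>\varepsilon$. Suppose also, for now, that we know $X_1$ and rational numbers $R,\hat W$ with

$$\sqrt{s_1}\le R\le2\sqrt{s_1},\qquad W\le\hat W\le\tfrac{16}{15}W. \tag{5}$$

Put $S_i=|X_i-X_1|^2+R^2$. The triangle inequality gives $S_i/8\le s_i\le2S_i$.

**Lemma 1.** *Let $x$ lie in the hull, with $|x-\theta|\le r\le R$. Put*

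$$\tau=\frac{80}{\hat Wr^2},\qquad \hat s_i=\max\{|x-X_i|^2,\,S_i/8\}.$$

*Draw independent Poisson variables $Z_i$ with means $\tau S_ic_i(\hat s_i)$, and let*

$$x'=\frac{\sum_iZ_iX_i/S_i}{\sum_iZ_i/S_i},$$

*with $x'=x$ if every $Z_i$ is zero. Then $P(|x'-\theta|\le r/2)\ge e^{-1280k}/4$.*

**Proof.** Let $Q$ be the law under which the means are $\tau S_ic_i(s_i)$ instead. Put

$$U=\sum_iZ_i/S_i,\qquad Y=\sum_iZ_i(X_i-\theta)/S_i.$$

Under $Q$ we have $EU=\tau W$, $\operatorname{Var}U\le\tau W/R^2$, $EY=0$ and $E|Y|^2\le2\tau W$. Since $75\le\tau Wr^2\le80$, Chebyshev's inequality gives

$$Q(U<\tau W/2)+Q(|Y|>\tau Wr/4)\le\frac{4+32}{\tau Wr^2}<\frac12.$$

As $x'-\theta=Y/U$, the event $A=\{|x'-\theta|\le r/2\}$ satisfies $Q(A)\ge1/2$.

Put $z_i(y)=\log\{c_i(y)/c_i(s_i)\}$. The Kullback–Leibler divergence between the two Poisson laws is

$$\mathrm{KL}(Q\|P)=\tau\sum_iS_ic_i(s_i)\{e^{z_i(\hat s_i)}-1-z_i(\hat s_i)\}.$$

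Between $s_i$ and $\hat s_i$, Condition 2(ii) gives $|z_i'|\le8k/S_i$. Integrating the derivative of $e^{z_i}-1-z_i$ therefore bounds the $i$th summand by $8k\Gamma_i(\hat s_i)$. Moreover, $\hat s_i$ lies between $s_i$ and $|x-X_i|^2$, so $\Gamma_i(\hat s_i)\le\Gamma_i(|x-X_i|^2)$. By (4),

$$\mathrm{KL}(Q\|P)\le8k\tau Wr^2\le640k.$$

Finally, the data processing inequality gives $Q(A)\log\{1/P(A)\}\le\mathrm{KL}(Q\|P)+\log2$. ∎

The next proof is a Lyapunov–Schmidt reduction followed by polynomial optimization. Lee et al. (2021) used polynomial systems for mode finding, and we rely on the same theorem of Renegar (1992): solvability over $\mathbb R$ of $l$ polynomial inequalities of degree at most $g$ in $p$ variables, with integer coefficients of $L$ bits, can be decided in time $(lg)^{O(p)}L^{O(1)}$.

**Lemma 2.** *Given $x_0$ with $|x_0-\theta|\le R/(10^7k^3)$, one can find $\hat x$ with $\Phi(\hat x)\ge\Phi(\theta)-\varepsilon$ in time $\{k\log(n/\varepsilon)\}^{O(k)}$ times a polynomial in the lengths of the inputs.*

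**Proof.** For complex $x$, put $\zeta_i=(x-X_i)^T(x-X_i)$, without conjugation, and define

$$T(x)=x+\hat W^{-1}\sum_ic_i(\zeta_i)(X_i-x).$$

Then $T(\theta)=\theta$, and the Jacobian is

$$DT(x)=\Big\{1-\hat W^{-1}\sum_ic_i(\zeta_i)\Big\}I-2\hat W^{-1}\sum_ic_i'(\zeta_i)(x-X_i)(x-X_i)^T. \tag{6}$$

*Step 1: the Jacobian is nearly constant.* On the complex ball $|x-\theta|\le\rho:=R/(12k)$ we have $|\zeta_i-s_i|\le s_i/(2k)$. So $T$ and $\Phi$ are holomorphic there, and Condition 2 gives

$$|c_i(\zeta_i)|\le c_i(\operatorname{Re}\zeta_i)\le2c_i(s_i),\qquad |c_i'(\zeta_i)|\le|c_i'(\operatorname{Re}\zeta_i)|\le3kc_i(s_i)/s_i.$$

Consequently $\|DT\|\le9k$ on this ball. Let $\mathcal B$ be the complex ball about $\theta$ of radius $\rho_1=\rho/(1000k)$. By the Schwarz lemma, $\|DT(x)-DT(\theta)\|\le1/50$ on $\mathcal B$. Since $\nabla\Phi=2\hat W\{T(x)-x\}$, we also have

$$|\Phi(x)-\Phi(\theta)|\le20k\hat W\rho_1^2\le Ws_1\le\sum_is_ic_i(s_i)\le n,\qquad x\in\mathcal B. \tag{7}$$

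*Step 2: reduction to at most $16k$ variables.* By (6), $DT(\theta)=(1-W/\hat W)I+A$, where $A$ is positive semidefinite and

$$\operatorname{tr}A=2\hat W^{-1}\sum_is_i|c_i'(s_i)|\le2k.$$

Also $\|DT(x_0)-A\|\le1/16+1/50<1/8$. Hence the symmetric matrix $DT(x_0)$ has $p\le16k$ eigenvalues above $1/4$, and none below $-1/8$. Let the columns of $E$ be orthonormal eigenvectors for these $p$ eigenvalues, and put $\Pi=I-EE^T$. Then

$$\|E\|\le2,\qquad \|\Pi\,DT(x)\|\le1/2\quad(x\in\mathcal B).$$

Only these two inequalities and $p\le16k$ are used below. There is enough slack to replace $E$ by the rational output of an approximate diagonalization.

For $y\in\mathbb C^p$ define

$$T_y(x)=x_0+Ey+\Pi\{T(x)-x_0\},\qquad y^*=E^T(\theta-x_0).$$

Then $T_y(\theta)=\theta+E(y-y^*)$. If $|y-y^*|<\rho_1/4$, it follows that $T_y$ maps $\mathcal B$ into itself and contracts distances by $1/2$. Iteration from $x_0$ converges geometrically to a fixed point $x(y)$. This point is holomorphic in $y$ and real for real $y$, and $x(y^*)=\theta$.

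Put $a=\rho_1/(32k)$. Then $|y^*|\le a/5$, and $\Psi(y)=\Phi(x(y))$ is holomorphic near the polydisc $\max_j|y_j|\le a$. Its maximum on the cube $[-a/5,a/5]^p$ equals $\Phi(\theta)$.

*Step 3: polynomial optimization.* Interpolate $\Psi$ on the cube at $q+1$ equally spaced nodes in each variable. In one variable, Hermite's formula expresses the error as an integral over $|z|=a$ against a kernel of total variation at most $(5/4)2^{-q-1}\le2^{-q}$. Expand the product of the $p$ interpolation operators and use (7). The total error is at most $n\{(1+2^{-q})^p-1\}$, which is below $\varepsilon/16$ for some $q=O(\log(nk/\varepsilon))$.

Errors in the nodal values are amplified by at most $2^{pq}$. Polynomially many iterations and binary places per node therefore give a rational polynomial $P$, of degree at most $pq$, within $\varepsilon/8$ of $\Psi$ on the cube.

Use Renegar's procedure to bisect first the value of $P$ and then the cube. This yields a rational $\hat y$ at which $P$ is within $\varepsilon/4$ of its maximum on the cube. Then $\Phi(x(\hat y))\ge\Phi(\theta)-\varepsilon/2$, and a rational approximation of $x(\hat y)$ is the required point. The number of nodes and the cost of Renegar's procedure obey the stated bound. ∎

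**Theorem 1.** *Under Condition 2, a randomized algorithm finds, with probability at least $2/3$, a point $\hat x$ with $\Phi(\hat x)\ge\max\Phi-\varepsilon$, in time*

$$\{k\log(n/\varepsilon)\}^{O(k)}N^{O(1)}.$$

**Proof.** We have $2^{-N}\le W\le n2^N$. Unless an observation is already good enough, we also have $\varepsilon/W<s_1\le\Delta^2$. So the $n$ choices of $X_1$, together with geometric grids for $R$ and $\hat W$, give polynomially many guesses, one of which is correct in the sense of (5).

For each guess, start at $X_1$ and apply Lemma 1 with $r=R,R/2,R/4,\dots$ for $\lceil\log_2(10^7k^3)\rceil$ steps. Then apply Lemma 2, abandoning any run that exceeds its time bound. With the correct guess, a run succeeds with probability $k^{-O(k)}$. Repeat $k^{O(k)}$ times, and return the best point among the outputs and the observations. Replacing $\varepsilon$ by $\varepsilon/2$ allows for rounding in this last comparison.

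The Poisson means are at most exponential in a polynomial of $N$, $k$ and $\log(1/\varepsilon)$. A Poisson variable with mean $u$ can be simulated within total variation $2^{-L}$, in time polynomial in $L$ and $\log(2+u)$, by rejection from the integers within $O(L)(1+\sqrt u)$ of $u$. A polynomial $L$ makes this error, and the error from rounding the means, negligible compared with $k^{-O(k)}$. ∎

**Theorem 2.** *Under Condition 1, if (1) holds, then the kernel is tractable.*

**Proof.** Normalize so that $\max a_i=1$. Then $\max f_n\ge1$, so additive error $\varepsilon$ suffices. Put

$$m=\lceil CN/\varepsilon\rceil,\qquad \delta=2^{-m},\qquad \eta=m^{-3},$$

with $C$ a large constant, and define

$$\varphi_i(s)=a_i\kappa(t)-\eta\log(t/\delta),\qquad t=\delta+s/\sigma_i^2.$$

For $s\le4\Delta^2$ we have $t\le2^m$. Clearly $\Phi\le f_n$ everywhere. On the hull,

$$f_n-\Phi\le n\{1-\kappa(\delta)\}+2n\eta m\le\varepsilon/2.$$

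It is therefore enough to maximize $\Phi$ within $\varepsilon/2$.

Here $c_i(s)=\sigma_i^{-2}\{a_iw(t)+\eta/t\}$. Condition 2(i) holds, and so does Condition 2(iii) with $N$ replaced by a polynomial in $m$. Also $sc_i(s)\le1/e+\eta\le1$, and

$$s|c_i'(s)|\le\sigma_i^{-2}\{a_it|w'(t)|+\eta/t\}.$$

If $tw(t)\ge\eta^2$, the right side is at most $k(m^6)c_i(s)$, by (3). Otherwise the Cauchy–Schwarz inequality gives

$$t^2|w'(t)|=\int(bt)^2e^{-bt}d\nu\le\{tw(t)\}^{1/2}\Big(\sup_{y>0}y^3e^{-y}\Big)^{1/2}\le2\eta,$$

so that $s|c_i'(s)|\le3c_i(s)$.

Thus Condition 2 holds with $k=O(\log m/\log\log m)$. The time in Theorem 1 is then $(\log m)^{O(k)}m^{O(1)}=m^{O(1)}$. ∎

### 4.2 Necessity

We encode a formula in a distribution on a product of spheres. The variables are grouped into blocks, as is usual in lower bounds of this type (Lokshtanov, Marx and Saurabh, 2018). Every block is encoded by spherical harmonics of a single degree. Smoothing by the kernel then multiplies each clause by a nonnegative number, and we never need to know its exact value.

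**Lemma 3.** *For every integer $q\ge2$ there are spherical harmonics $\psi_0,\dots,\psi_{q-1}$ on $S^3$, all of degree $\ell=4q^2$, and points $y^0,\dots,y^{q-1}\in S^3$, such that*

$$\sum_v|\psi_v(y)|\le1\quad(y\in S^3),\qquad \psi_v(y^{v'})=\mathbf 1\{v=v'\}.$$

**Proof.** Identify $\mathbb R^4$ with $\mathbb C^2$, and put $\omega=e^{2\pi\mathrm i/q}$. Let $\psi_v$ be the real part of

$$P_v(z_1,z_2)=(2z_1z_2)^{2q^2}q^{-2}\sum_{j,j'=0}^{q-1}(\omega^{-v}z_2/z_1)^{j-j'}.$$

This is a homogeneous holomorphic polynomial of degree $\ell$, so $\psi_v$ is harmonic. The points $y^v=(e^{-\pi\mathrm iv/q},e^{\pi\mathrm iv/q})/\sqrt2$ give the required values.

If $z_1z_2=0$, every $P_v$ vanishes. Otherwise write $|z_2/z_1|=e^t$, so that $|2z_1z_2|=1/\cosh t$ on the sphere. Factor the double sum, and apply the Cauchy–Schwarz inequality and Parseval's identity in $v$. This gives

$$\sum_v|P_v|\le(\cosh t)^{-2q^2}\Big\{q^{-2}\sum_{j,j'}e^{2(j-j')t}\Big\}^{1/2}\le(\cosh t)^{-2q^2}(\cosh2qt)^{1/2}\le1.$$

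The last step uses $\cosh ut\le(\cosh t)^{u^2}$ for $u\ge1$, which follows by integrating $\tanh ut\le u\tanh t$ over $t\ge0$. ∎

The next sampling bound is well known; see Lopez-Paz et al. (2015). Write $\kappa_h(s)=\kappa(s/h^2)$, with mixing measure $\nu_h$ and weight $w_h=-\kappa_h'$.

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent copies of $Y$. Let $a_i=1/n$, $\sigma_i=h$ and $F(x)=E\kappa_h(|x-Y|^2)$. Then $E\sup|f_n-F|\le n^{-1/2}$. Moving each observation by at most $\delta$ changes $f_n$ by at most $\{2-2\kappa_h(\delta^2)\}^{1/2}$.*

**Proof.** By positive definiteness, $\kappa_h(|x-y|^2)=\langle u_x,u_y\rangle$ for unit vectors $u_x$ in a Hilbert space. Hence $\sup|f_n-F|\le\|n^{-1}\sum_iu_{X_i}-Eu_Y\|$, whose mean square is at most $1/n$. The second claim follows from $\|u_x-u_y\|^2=2-2\kappa_h(|x-y|^2)$. ∎

**The encoding.** Consider a formula with $V$ variables and $J$ distinct clauses. Divide the variables into $D=\lceil V/B\rceil$ blocks of $B$ variables, padding if necessary. Put $q=2^B$, and identify the assignments of a block with $0,\dots,q-1$. Write $j\in c$ if clause $c$ involves block $j$. For $y=(y_1,\dots,y_D)\in(S^3)^D$ define

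$$H_c(y)=\sum_{(v_j)_{j\in c}\text{ satisfying }c}\ \prod_{j\in c}\psi_{v_j}(y_j).$$

To *round* $y$, choose the block assignments independently, giving $v$ probability at least $|\psi_v(y_j)|$ in block $j$. Lemma 3 makes this possible, and

$$|H_c(y)|\le P(\text{the rounding satisfies }c)\le1. \tag{8}$$

A satisfying assignment gives a point $\bar y$ with $H_c(\bar y)=1$ for every $c$.

Let $\mu$ be the uniform distribution on $(S^3)^D$. Write the blocks of $x\in\mathbb R^{4D}$ as $x_j=\rho_jy_j$, with $\rho_j\ge0$ and $y_j\in S^3$. Let $g_b(x_j)$ be the average of $e^{-b|x_j-Y_j|^2}$ over $Y_j\in S^3$.

By the Funk–Hecke formula (Atkinson and Han, 2012), the average of $e^{z\langle y,Y\rangle}\psi(Y)$ over $S^3$ is $2z^{-1}I_{\ell+1}(z)\psi(y)$ for a harmonic $\psi$ of degree $\ell$. Here $I$ denotes the modified Bessel function. Therefore

$$\int e^{-b|x-Y|^2}H_c(Y)\,d\mu(Y)=H_c(y)\prod_{j\in c}r(2b\rho_j)\prod_{j=1}^Dg_b(x_j), \tag{9}$$

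where $r=I_{\ell+1}/I_1$. This ratio is nonnegative and increasing (Amos, 1974). From the series for $I_{\ell+1}(1)$ and the bound $I_1(1)<1$,

$$r(z)\ge\lambda:=\frac{2^{-\ell-1}}{(\ell+1)!},\qquad z\ge1. \tag{10}$$

Call block $j$ *short* if $\rho_j\le1/2$. Let $c_0$ be the probability that two independent uniform points of $S^3$ have squared distance at most $1/8$. Then $g_b\ge c_0e^{-b/8}$ at a unit vector, whereas $g_b\le e^{-b/4}$ at a short block. Define $b_0>1$ by $c_0e^{b_0/8}=8$, and put

$$G(x)=\int_{b>b_0}\prod_jg_b(x_j)\,d\nu_h(b),\qquad M=\max G.$$

Replacing a short block by a unit vector multiplies $G$ by at least $8$. Hence

$$G(x)\le8^{-u}M\quad\text{if }x\text{ has }u\text{ short blocks}. \tag{11}$$

Evaluating $G$ at a point of $(S^3)^D$ gives

$$M\ge c_0^D\int_{b>b_0}e^{-bD/8}\,d\nu_h(b). \tag{12}$$

**Theorem 3.** *Assume Conditions 1 and 3(ii). Then the kernel is tractable if and only if (1) holds. When (1) fails, intractability persists for equal weights, equal bandwidths and $d=O(\log n)$. If $k(m)\log\log m/\log m\to\infty$, Condition 3(i) suffices for intractability.*

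**Proof.** Theorem 2 gives sufficiency. Suppose that (1) fails and that a fully polynomial algorithm exists for the restricted inputs. Fix a small rational $\delta>0$, and put

$$m=\lceil2^{\delta V}\rceil,\qquad B=\lfloor\tfrac13\log_2V\rfloor.$$

Then $D=O(V/\log V)$, $\ell\le4V^{2/3}$ and $1/\lambda=2^{o(V)}$. Let $C_1$ be a large absolute constant. Since $k$ is nondecreasing and (1) fails, $k(m)>16C_1D+3$ for infinitely many $V$. Under the last assumption of the theorem, this holds for all large $V$. Consider such a $V$.

*Step 1: the bandwidth.* Some $t\le2^m$ satisfies $\chi(t)\ge16C_1D$ and $tw(t)\ge1/m$. By Condition 1(ii), $t\ge m^{-O(1)}$. Both $w$ and $|w'|/w$ are nonincreasing, so replacing $t$ by a number in $(t/4,t]$ loses at most a factor $4$ in these two inequalities. A search through $O(m)$ powers of two therefore finds $h$ such that

$$|w_h'(D)|\ge C_1w_h(D),\qquad Dw_h(D)\ge1/(8m). \tag{13}$$

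Put $w_0=\int_{b\le b_0}b\,d\nu_h$. Then $w_0\le e^{b_0D}w_h(D)$, while log-convexity gives $w_h(D/2)\ge e^{C_1D/2}w_h(D)$. The integral in (12) is at least $(3D/8)\{w_h(D/2)-w_0\}$. For $C_1$ large, it follows that

$$M\ge400Dw_0,\qquad M\ge1/(8m). \tag{14}$$

*Step 2: decoding a near maximizer.* Put $\eta=1/(4J)$, and let $Y$ have density $1+\eta\sum_cH_c$ with respect to $\mu$. This is a probability density, because each $H_c$ has mean zero. It lies between $3/4$ and $5/4$. Let $F$ be as in Lemma 4, and put $\varepsilon_1=\eta\lambda^3/(1000m)$, so that $\varepsilon_1\le M/100$.

Suppose that the formula is satisfiable and that $F(\hat x)\ge\max F-\varepsilon_1$. The contribution of $b\le b_0$ to $F$ is everywhere at most $\nu_h(0,b_0]$. On the product of the unit balls, which contains a maximizer of $G$, this contribution is at least $\nu_h(0,b_0]-4Dw_0$. Comparing $\hat x$ with that maximizer and using (14), we get

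$$\tfrac54G(\hat x)\ge\tfrac34M-\tfrac1{50}M.$$

So $G(\hat x)\ge M/2$, and by (11) the point $\hat x$ has no short block.

Let $\hat y$ be the directions of $\hat x$. Let $\bar x$ have the same block lengths as $\hat x$ and the directions $\bar y$. The functions $g_b$ depend only on lengths, so (8), (9) and (10) give

$$\varepsilon_1\ge F(\bar x)-F(\hat x)\ge\eta\lambda^3G(\hat x)\sum_c\{1-H_c(\hat y)\}.$$

By (14), the sum is at most $0.016$. By (8), rounding $\hat y$ satisfies the whole formula with probability above $0.98$.

*Step 3: sampling.* Draw $n=\lceil(100/\varepsilon_1)^2\rceil$ copies of $Y$ by rejection from $\mu$, recording $O(m)$ binary places. By Lemma 4 and Condition 1(ii), $\sup|f_n-F|\le\varepsilon_1/5$ with probability at least $0.8$. On that event, any $(\varepsilon_1/2)$-mode of $f_n$ satisfies the hypothesis of Step 2.

The input length and $1/\varepsilon_1$ are $2^{O(\delta V)}$, and $d=4D=o(\log n)$. Assignments can be checked, so a constant number of repetitions decides satisfiability in time $2^{O(\delta V)}$. The implied constant does not depend on $\delta$. A sufficiently small $\delta$ contradicts the relevant part of Condition 3. ∎

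For stretched exponential tails, the same encoding excludes even a rough approximation.

**Theorem 4.** *Assume Conditions 1 and 3(iii), and suppose that $-\log\kappa(t)\sim ct^a$ as $t\to\infty$, for some $c,a>0$. Fix $0<\alpha<1$. No randomized polynomial time algorithm finds, with probability at least $2/3$, a point with $f_n(\hat x)\ge\alpha\max f_n$. This holds even for equal weights, equal bandwidths and $d=O(\log n)$.*

**Proof.** Use formulas as in Condition 3(iii). Take $B$ to be a large constant, so that $\lambda$ is also a constant.

Choose a power of two $h$ such that $D/h^2$ is within a factor $4$ of $C_2D^{1/a}$. For $C_2$ large, the tail assumption gives

$$\kappa_h(D/8)\ge e^{C_1D}\kappa_h(D),\qquad \kappa_h(D)=e^{-O(D)},$$

with $C_1$ as large as we wish. Since $\nu_h(0,b_0]\le e^{b_0D}\kappa_h(D)$, inequality (12) yields

$$M\ge e^{3D}\nu_h(0,b_0],\qquad M\ge e^{-O(D)}. \tag{15}$$

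These constants do not depend on $B$.

Put $H=\sum_cH_c$. Fix a rational constant $0<\eta\le1/(B\Lambda)$, so that $|\eta H|\le\eta J\le D$. Let $Y$ have density proportional to $e^{\eta H}$, and put

$$\tilde F(x)=\int\kappa_h(|x-Y|^2)e^{\eta H(Y)}\,d\mu(Y).$$

By (15) and Lemma 4, a sample of size $n=2^{\Theta(D)}$ ensures, with probability at least $0.9$, that a successful run of the supposed algorithm gives $\tilde F(\hat x)\ge(\alpha/2)\max\tilde F$. Rejection sampling takes time $2^{O(D)}$.

Let $F_+$ be the part of $\tilde F$ coming from $b>b_0$. Then $e^{-\eta J}G\le F_+\le e^{\eta J}G$, and the remaining part is at most $e^{-2D}M$. For large $V$, therefore,

$$F_+(\hat x)\ge(\alpha/4)\max\tilde F,\qquad G(\hat x)\ge(\alpha/4)e^{-2\eta J}M.$$

By (11), $\hat x$ has at most $\eta J+O(1)$ short blocks. Each of them meets at most $B\Lambda$ clauses. Call a clause *good* if it meets no short block.

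For fixed $b$ and $x$, the distribution proportional to $e^{-b|x-Y|^2}d\mu(Y)$ has independent blocks. Changing one block changes $H$ by at most $2B\Lambda$. Under this distribution, Jensen's inequality and the bounded differences estimate of McDiarmid (1989) give

$$\eta EH\le\log Ee^{\eta H}\le\eta EH+\eta^2DB^2\Lambda^2/2.$$

Suppose that the formula is satisfiable, and define $\bar x$ as in the previous proof. For each $b>b_0$, apply the lower estimate at $\bar x$ and the upper estimate at $\hat x$. By (8), (9) and (10),

$$\log\frac4\alpha\ge\log\frac{F_+(\bar x)}{F_+(\hat x)}\ge\eta\lambda^3\sum_{c\text{ good}}\{1-H_c(\hat y)\}-\eta^2DB^2\Lambda^2/2.$$

Hence the rounding of $\hat y$ violates, in expectation, at most $C(B,\Lambda)\eta V+O(1)$ clauses. For $\eta$ small and $V$ large, this is below $\gamma V/10$. With probability at least $0.9$, the rounding then violates fewer than $\gamma V$ clauses.

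A constant number of repetitions therefore distinguishes the two cases of Condition 3(iii) in time $2^{O(V/B)}$. For $B$ large, this is a contradiction. ∎

## 5. Examples

The results concern worst-case running time, so we give examples in place of a simulation study.

**Student and Cauchy kernels.** Let $\kappa(t)=(1+t)^{-\beta}$, with $\beta>0$ fixed and rational. Then $\chi\le\beta+1$, and Theorem 1 applies directly to (2) after normalizing $\max a_i=1$. An $\varepsilon$-mode can be found in randomized time polynomial in $N$ and $\log(1/\varepsilon)$. The case $\beta=1$ is the Cauchy kernel, which answers the first question of Luo et al. (2023) affirmatively.

**A tractable kernel with all moments.** A fixed Student kernel is integrable only when $d<2\beta$. Consider instead

$$\kappa(t)=E\exp(-te^Z),\qquad Z\sim N(0,1).$$

Condition 1 holds. In particular, the trapezoidal rule evaluates the required integrals with exponential convergence, since the integrands are analytic in a strip and have normal tails.

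Put $u=\log t$ and $g(y)=\exp(y-e^y)$. Then $tw(t)=Eg(u+Z)$, and differentiation gives $\chi(t)=1+u-\bar y(u)$. Here $\bar y(u)$ is the mean of the density proportional to $g(y)e^{uy-y^2/2}$, and it increases with $u$. Thus $\chi(t)\le\log t+O(1)$ for $t\ge1$, and $\chi$ is bounded for $t\le1$.

Splitting the expectation at $Z=-u/2$ shows that, for $t\ge1$, both $\kappa(t)$ and $tw(t)$ are at most $e^{-u^2/8}+\sqrt t\,e^{-\sqrt t}$. Hence $k(m)=O(\sqrt{\log m})$, and the kernel is tractable by Theorem 2. The same bound shows that, after normalization, $K$ is a smooth positive density with all moments finite in every dimension.

**Logistic, sigmoid and exponential power kernels.** The kernels $\operatorname{sech}^2(|x|/2)$, $\operatorname{sech}|x|$ and $\exp(-|x|^p)$, with rational $0<p\le2$, satisfy Condition 1. For the first two, part (i) follows from the product formula for $\cosh$. For the third, it follows from the positive stable laws. Theorem 4 applies to all of them, which answers the second question of Luo et al. (2023) under Condition 3(iii).

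**The multivariate $t$ likelihood.** Suppose that the $X_i$ are independent and have spherical $t$ distributions with a common unknown center. Let the scales $\sigma_i$ and the degrees of freedom $v$ be known and rational. Up to an additive constant, the log-likelihood is $(v+d)\Phi/2$, where

$$\varphi_i(s)=-\log\{1+s/(v\sigma_i^2)\}.$$

Condition 2 holds with $k=2$. The log-likelihood may have many local maxima, but Theorem 1 reaches its global maximum within $\varepsilon$ in randomized time polynomial in the input length and $\log(1/\varepsilon)$.

## 6. Conclusion

For normal scale mixture kernels satisfying Condition 1, the tail criterion (1) makes the variable bandwidth estimator of the mode computable in fully polynomial randomized time, in unrestricted dimension. Under Condition 3(ii) the criterion is exact, and it is the same for one bandwidth as for $n$ bandwidths.

The constants in the algorithm are large, and no practical efficiency is claimed. The classification concerns fully polynomial algorithms. The exact boundary for a fixed approximation factor lies between Theorems 2 and 4 and is not determined here.
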